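\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
\large\bf Optimal estimation of surface area from $n$ positions\\ of a reflected Brownian motion
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A standard Brownian motion without drift is reflected in an unknown connected compact set $S\subset\R^d$, $d\ge2$, and its position can be read exactly at $n$ times chosen in advance. The set lies in a known ball and satisfies the inside and outside rolling conditions with a known radius. We prove that the best rate at which the surface area of $\partial S$ can be estimated, over all choices of times and all estimators, is $n^{-(d+3)/(2d+2)}$ up to logarithmic factors. Aaron, Cholaquidis and Fraiman conjectured this rate for independent points. We attain it by exploiting the dependence between readings, and this dependence is necessary.

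The proof rests on a result whose rate does not depend on the dimension. One schedule of $n$ readings gives an estimate of the integral over $\partial S$ of any Lipschitz function of the point and its normal, with error $n^{-1/2}$ up to logarithmic factors. This rate is also optimal up to such factors, already for the inner integral in Crofton's formula.
\end{abstract}

\section{Introduction}

\subsection{On surface area estimation from points and from trajectories}

Surface areas and surface integrals can be estimated from points labelled as lying inside or outside a set; see \cite{cfr,jy,kk}. In the study of an animal's home range only inside points are available. For independent inside points in the plane, the perimeter of the $\alpha$-shape converges at rate $(\log n/n)^{2/3}$ \cite{ar}. Aaron, Cholaquidis and Fraiman \cite{acf} obtained the rate $(\log n/n)^{2/(d+1)}$ in every dimension, for the $\alpha$-convex hull and a $C^2$ boundary. They conjectured that the minimax rate is
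\begin{equation}\label{rate}
n^{-\frac{d+3}{2d+2}}=n^{-\frac12-\frac1{d+1}},
\end{equation}
which is the rate for the volume \cite{apr}, and noted that no known estimator reaches it. The two rates are far apart: the exponent $2/(d+1)$ tends to zero as $d$ grows, while \eqref{rate} is always faster than $n^{-1/2}$.

The second sampling model in \cite{acf} is a reflected Brownian motion (RBM), which was brought into set estimation in \cite{cflp}. From the whole trace up to time $T$, and under additional shape restrictions, the estimator of \cite{acf} has error of order at most $(\log^2T/T)^{1/d}$. It uses the trajectory only as a subset of $S$.

A tracking device can make only a limited number of readings, but their times can be programmed. This led Cholaquidis, Fraiman and Hern\'andez \cite{cfh} to study the estimation of $S$ when the device is switched on and off periodically; they leave the best choice of the periods open. The recovery of reflecting barriers from a discretely observed path is studied in \cite{vws}. We ask how well the surface area can be estimated from $n$ readings, and when they should be taken. We know of no earlier optimal rate for this problem.

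\subsection{Roadmap}

We consider a driftless RBM in a connected set that satisfies the two rolling conditions and lies in a given ball (Section \ref{back}). Reading times are deterministic unless stated otherwise. Up to powers of $\log n$, the results are as follows.
\begin{itemize}
\item Every integral $\int_{\partial S}\phi(x,\eta_x)\,d\sigma(x)$, where $\phi$ is Lipschitz and $\eta_x$ is the normal, can be estimated at rate $n^{-1/2}$ (Theorem \ref{thint}).
\item The surface area can be estimated at the rate \eqref{rate} from the same readings (Theorem \ref{tharea}).
\item No schedule improves on the second rate, nor on the first for $\phi(x,u)=|\langle u,\theta\rangle|$ (Theorem \ref{thlow}).
\end{itemize}
Section \ref{rates} also gives two comparisons. Equally spaced readings, with step of order $n^{-1/2}$, already yield the rate $n^{-1/4}$ in every dimension. Independent uniform points cannot yield \eqref{rate} in any dimension $d\ge2$.

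The starting point is classical: the boundary pushes a stationary RBM inwards at a mean speed proportional to the ratio of surface area to volume. This fact underlies the quasimartingale criterion of \cite{cfw}, and a related short-time effect is used in diffusion magnetic resonance \cite{mitra}. If the normal can be predicted from past readings, the push can be measured by correlating the prediction with the next increment. Accurate predictions need many readings, so we make them rarely and use them to correct cheaper ones. This is the principle of multilevel and multi-index Monte Carlo \cite{giles,hnt}.

Most of the work goes into three estimates. The first concerns a detector of the boundary and its normal that makes essentially no false detections (Lemma \ref{detect}). The second bounds the probability that this detector has been silent at all coarser time scales (Lemma \ref{silent}). The third, needed for the lower bound, controls the second derivative of the Neumann heat kernel with respect to the boundary, uniformly in time (Lemma \ref{hess}). All proofs are in the Appendix.

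\section{Background}\label{back}

\subsection{Notations}

We write $\B(x,r)$ and $\mathring\B(x,r)$ for closed and open balls, $\mathcal S^{d-1}$ for the unit sphere, $|A|_d$ for Lebesgue measure, $\sigma$ for surface measure, and $|\partial S|_{d-1}=\sigma(\partial S)$. The signed distance $\rho_A(x)=d(x,A^c)-d(x,A)$ is positive inside $A$. The $\alpha$-convex hull $C_\alpha(A)$ is the complement of the union of the open balls of radius $\alpha$ that miss $A$. We fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$.

The numbers $d\ge2$, $\alpha>0$ and $R\ge6\alpha$ are fixed and known. Constants $c,C>0$ depend only on them and may change from line to line. We always assume $n\ge n_0(d,\alpha,R)$. Let $\lambda$ be the power of two in $[\log n,2\log n)$. A quantity is \emph{negligible} if it is at most $Ce^{-c\lambda^2}$. It remains negligible after multiplication by a fixed power of $n$.

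\subsection{Restrictions on the shape}

\begin{definition}
The class $\cC$ consists of the non-empty connected compact sets $S\subset\B(0,R)$ such that, for every $z\in\partial S$, some unit vector $\eta_z$ satisfies
\[
\B(z-\alpha\eta_z,\alpha)\subset S,\qquad \mathring\B(z+\alpha\eta_z,\alpha)\cap S=\emptyset .
\]
\end{definition}

We recall some properties of $S\in\cC$ from \cite{fed,wal}, writing $\rho=\rho_S$. The set $S$ equals $C_\alpha(S)$ and is a union of closed balls of radius $\alpha$. The normal $\eta$ is $(1/\alpha)$-Lipschitz. On $\{|\rho|\le\alpha/2\}$ the projection $\pi$ onto $\partial S$ is well defined, and $\nabla\rho(x)=-\eta_{\pi(x)}$ is $C$-Lipschitz. Consequently $|S|_d\ge c$, $|\partial S|_{d-1}\le C$, and
\begin{gather}
|\rho(x)+\langle x-z,\eta_z\rangle|\le C\|x-z\|^2\qquad(z\in\partial S,\ \|x-z\|\le\alpha/2),\label{flat}\\
|\{0\le\rho\le\delta\}\cap\B(x,r)|_d\le C\delta r^{d-1},\qquad |\{0\le\rho\le\delta\}|_d\le C\delta .\label{layer}
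\end{gather}

\subsection{Surface integrals and Crofton's formula}

For $\phi:\R^d\times\mathcal S^{d-1}\to\R$, let $\|\phi\|_L$ be the sum of its supremum norm and its Lipschitz constant, and put
\[
\Phi_\phi(S)=\int_{\partial S}\phi(x,\eta_x)\,d\sigma(x).
\]
For a direction $\theta$, the choice $\phi(x,u)=|\langle u,\theta\rangle|$ gives, by the area formula,
\[
V_\theta(S)=\int_{\theta^\perp}\#\big((y+\R\theta)\cap\partial S\big)\,dy .
\]
Crofton's formula says that $|\partial S|_{d-1}$ is a constant multiple of the average of $V_\theta(S)$ over $\theta$.

\subsection{Reflected Brownian motion and schedules}

The RBM in $S\in\cC$ is the solution of
\[
X_t=X_0+B_t-\int_0^t\eta_{X_r}\,d\xi_r ,
\]
where $B$ is a standard Brownian motion and the local time $\xi$ is continuous, non-decreasing, and grows only when $X\in\partial S$; see \cite{bh,sai}. We take $X_0$ uniform on $S$. The process is then stationary and reversible, and we extend it to $t\in\R$. For bounded measurable $f$,
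\begin{equation}\label{revuz}
\E\int_0^1f(X_t)\,d\xi_t=\frac1{2|S|_d}\int_{\partial S}f\,d\sigma .
\end{equation}
If $U$ is a bounded random vector determined by the path up to time $t$, then for $t'>t$
\begin{equation}\label{bet}
\E\langle U,X_t-X_{t'}\rangle=\E\int_t^{t'}\langle U,\eta_{X_r}\rangle\,d\xi_r .
\end{equation}

A \emph{schedule} is a deterministic sequence $0\le t_1<\dots<t_n$, and the data are $X_{t_1},\dots,X_{t_n}$. For a functional $\Theta$ on $\cC$ we study
\[
\mathcal R_n(\Theta)=\inf_{t_1,\dots,t_n}\ \inf_{\hat\Theta}\ \sup_{S\in\cC}\Big(\E\big(\hat\Theta(X_{t_1},\dots,X_{t_n})-\Theta(S)\big)^2\Big)^{1/2}.
\]

\section{Estimation of surface integrals from bursts of readings}\label{secint}

\subsection{Detecting the boundary}

There are two indices: the \emph{level} $i$ sets the accuracy of the estimated normal, and the \emph{scale} $j$ sets the duration of the observation. Put
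\[
a_i=2^{-i},\qquad k_i=\lambda^{11}/a_i,\qquad \tau_j=2^{-j},\qquad s_j=\sqrt{\tau_j},
\]
and define the integer $j_i$ by $s_{j_i}=a_i\lambda^{-9}$. Let $I$ be the largest integer with $4^I\le n\lambda^{-15}$, and let $J=j_I$. We use the pairs $(i,j)$ with $0\le i\le I$ and $j_i\le j\le J$. Note that $I,J\le C\lambda$ and $\tau_J\ge n^{-1}\lambda^{-3}$.

\begin{definition}\label{defdet}
A \emph{window} of scale $j$ is an interval $[t_0,t_0+\tau_j]$ with $t_0\in\tau_j\mathbb Z$. On this window the detector of level $i$ reads the points $y_l=X_{t_0+l\tau_j/k_i}$, $1\le l\le k_i$. It \emph{accepts} $u\in\mathcal S^{d-1}$ if at least $\lambda^2$ indices $l$ satisfy
\[
\langle y_l,u\rangle\ge\max_{l'}\langle y_{l'},u\rangle-a_is_j\lambda^{-6}.
\]
If some direction is accepted, the detector \emph{fires} and returns $(y_{k_i},u)$, where $u$ is the lexicographically smallest accepted direction.
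\end{definition}

So the detector looks for a supporting hyperplane of the readings that has unusually many readings close to it.

Let $w_j(t)$ be the last window of scale $j$ that ends at or before $t$. Let $\kappa_i(t)$ be the smallest $j\in[j_i,J]$ such that the detector of level $i$ fires on $w_j(t)$, with $\kappa_i(t)=\infty$ if there is none. If $\kappa_i(t)<\infty$ and $(y,u)$ is the pair returned at that scale, put
\[
Z_i(t)=\phi(y,u)\,u .
\]
Otherwise put $Z_i(t)=0$. By convention $Z_{-1}=0$ and $\kappa_{-1}=j_0$.

\subsection{The schedule and the estimator}\label{sched}

Define
\begin{align*}
D_{ij}(t)&=\big(Z_i(t)-Z_{i-1}(t)\big)\,\one\{\max(\kappa_i(t),\kappa_{i-1}(t))=j\},\\
Y_{ijl}&=\tau_j^{-1}\big\langle D_{ij}(l\tau_j),\,X_{l\tau_j}-X_{(l+1)\tau_j}\big\rangle .
\end{align*}
The vector $D_{ij}(t)$ involves only the windows $w_{j'}(t)$ with $j'\le j$. It is therefore constant on $[l\tau_j,(l+1)\tau_j)$, where it is determined by the path up to time $l\tau_j$. The variable $Y_{ijl}$ is a function of the positions at a deterministic set of at most $C\lambda k_i$ times, lying in an interval of length one. We call a translate of this set a \emph{burst} of type $(i,j,l)$.

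Put $m=\lfloor n/3\rfloor$ and $M_i=4^{I+1}a_i$. The schedule consists of
\begin{enumerate}
\item two samples $\mathbb X$ and $\mathbb X'$, each made of $m$ isolated readings;
\item for every pair $(i,j)$ and every $0\le l<M_i$, one burst of type $(i,j,l)$.
\end{enumerate}
Each isolated reading and each burst is preceded by a pause of length $\lambda^2$. The bursts use at most $C\lambda^{14}4^I\le Cn/\lambda$ readings. So there are at most $n$ readings, and all are taken before time $Cn\log^2n$. The schedule depends only on $n$.

Let $Y'_{ijl}$ be $Y_{ijl}$ computed from its own burst, and put
\[
\hat\mu_\phi=\sum_{i=0}^I\sum_{j=j_i}^J\frac1{M_i}\sum_{l=0}^{M_i-1}Y'_{ijl}.
\]
We estimate the volume by sample splitting, as in \cite{apr}. Let $A=C_\alpha(\mathbb X)$, let $\hat p$ be the proportion of $\mathbb X'$ outside $A$, and put
\begin{equation}\label{vol}
\hat V=\min\big\{|A|_d/(1-\hat p),\ |\B(0,R)|_d\big\},
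\end{equation}
the ratio being $+\infty$ if $\hat p=1$. The estimator of $\Phi_\phi(S)$ is $\hat\Phi_\phi=2\hat V\hat\mu_\phi$.

\subsection{Main result on surface integrals}

\begin{theorem}\label{thint}
Let $S\in\cC$, and let the RBM in $S$ be read on the schedule of subsection \ref{sched}. For every bounded Lipschitz $\phi$,
\[
\Big(\E\big(\hat\Phi_\phi-\Phi_\phi(S)\big)^2\Big)^{1/2}\le C\|\phi\|_L\,\frac{(\log n)^{14}}{\sqrt n}.
\]
\end{theorem}

\section{The surface area and the $\alpha$-convex hull}

To go below $n^{-1/2}$ we apply Theorem \ref{thint} to an integrand with a small Lipschitz constant. If $v$ is a Lipschitz vector field with $\|v\|=1$ on $\partial S$, the divergence theorem gives the familiar decomposition into a flux and a tilt excess,
\begin{equation}\label{tilt}
|\partial S|_{d-1}=\int_S\dv v+\frac12\int_{\partial S}\|\eta_x-v(x)\|^2\,d\sigma(x).
\end{equation}
The first term is a weighted volume. The second is small when $v$ is close to the normal, and we obtain such a field from the hull $A$.

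Let $h=(\lambda^2/m)^{1/(d+1)}$ and $K_h=h^{-d}K(\cdot/h)$, where $K$ is a fixed smooth probability density supported in $\B(0,1)$. Define
\[
\hat\rho=\rho_A*K_h,\qquad v=-\frac{\chi(\hat\rho/\alpha)\,\nabla\hat\rho}{\max(\|\nabla\hat\rho\|,1/2)},\qquad
\hat\phi(x,u)=\tfrac12\min\big\{\|u-v(x)\|,\ \lambda n^{-\frac1{d+1}}\big\}^2 .
\]
The estimator $\hat L$ is the following quantity, truncated to $[0,n]$:
\begin{equation}\label{est}
\int_A\dv v+\frac{\hat V}{m}\sum_{x\in\mathbb X'\setminus A}\dv v(x)+\hat\Phi_{\hat\phi}.
\end{equation}

\begin{theorem}\label{tharea}
Let $S\in\cC$, and let the RBM in $S$ be read on the schedule of subsection \ref{sched}. Then
\[
\Big(\E\big(\hat L-|\partial S|_{d-1}\big)^2\Big)^{1/2}\le C(\log n)^{15}\,n^{-\frac{d+3}{2d+2}}.
\]
\end{theorem}

The proofs of Theorems \ref{thint} and \ref{tharea} apply to any initial distribution of the RBM.

\section{Discussion of the rates of convergence}\label{rates}

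A lower bound for the RBM does not follow from one for independent points. Between two readings the path meets parts of the boundary near which no reading falls, and the transition density carries information about them. We show that this information cannot improve the exponents, however the times are chosen. We also consider \emph{sequential} schedules, in which each $t_{i+1}>t_i$ is a measurable function of the first $i$ readings.

\begin{theorem}\label{thlow}
For a stationary RBM, the maximum over $\cC$ of the root mean square error of any estimator based on $n$ readings is at least
\begin{enumerate}
\item $c\,n^{-(d+3)/(2d+2)}/\log n$ for $|\partial S|_{d-1}$, under any deterministic schedule;
\item $c\,n^{-1/2}/\log n$ for $V_\theta(S)$, under any deterministic schedule;
\item $c\,n^{-1/2-2/(d-1)}/\log n$ for $|\partial S|_{d-1}$, under any sequential schedule.
\end{enumerate}
\end{theorem}

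\begin{corollary}
For every $d\ge2$ and $\theta\in\mathcal S^{d-1}$,
\[
\frac{c}{\log n}\le n^{\frac{d+3}{2d+2}}\,\mathcal R_n(|\partial\,\cdot\,|_{d-1})\le C(\log n)^{15},\qquad
\frac{c}{\log n}\le n^{\frac12}\,\mathcal R_n(V_\theta)\le C(\log n)^{14}.
\]
\end{corollary}

By part 3 of Theorem \ref{thlow}, no exponent larger than $1/2$ is valid in all dimensions, even for sequential schedules. A smaller exponent that does not depend on $d$ can be had without bursts.

\begin{proposition}\label{equal}
Let $\Delta$ be the power of two in $[n^{-1/2},2n^{-1/2})$. There is an estimator of $|\partial S|_{d-1}$, based on the readings $X_\Delta,\dots,X_{n\Delta}$ of a stationary RBM, whose root mean square error is at most $C(\log n)^{18}n^{-1/4}$ for all $S\in\cC$.
\end{proposition}

Nothing of this kind holds for independent points. The following coarse bound is included only to make that comparison.

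\begin{proposition}\label{iid}
Any estimator of $|\partial S|_{d-1}$ based on $n$ independent uniform points of $S$ has maximal root mean square error at least $cn^{-4/(d+3)}$ over $\cC$.
\end{proposition}

Since $(d+3)^2-8(d+1)=(d-1)^2>0$, this rate is slower than \eqref{rate} for every $d\ge2$.

The powers of $\log n$ have not been optimized, and the schedule is not tuned for moderate $n$. We do not determine the optimal rates for equally spaced or for sequential readings. Unlike the results of \cite{acf}, ours do not cover an unknown drift, which would add a term to \eqref{bet}.

\section{Appendix}

\subsection{Standard estimates for the RBM}

The members of $\cC$ are connected and are covered by a bounded number of uniformly bi-Lipschitz charts. They therefore satisfy volume doubling and the Neumann Poincar\'e inequality with uniform constants, and their intrinsic distances are uniformly comparable to the Euclidean one. The same is true of their images under maps of $\R^d$ with bi-Lipschitz constant at most $2$. For all these sets the transition density $p_t(x,y)$ is symmetric, positive and continuous, and it has the following properties \cite{gsc,sturm}.
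\begin{itemize}
\item[(P1)] $p_t(x,y)\le G_t(x,y):=C\min(t,1)^{-d/2}e^{-c\|x-y\|^2/t}$ for all $t>0$.
\item[(P2)] $p_t(x,y)\ge ct^{-d/2}$ if $\|x-y\|^2\le t\le1$. Also $p_1\ge c$ everywhere.
\item[(P3)] (Harnack inequality.) $p_t(x,y)\le Cp_{2t}(x,y')$ for all $x$, if $\|y-y'\|^2\le t\le1$.
\item[(P4)] (Mean value inequality.) Let $r\le\alpha$, and let $V$ be a weak solution of $\partial_tV=\frac12\nabla^2V$ on $\R\times(S\cap\mathring\B(x,r))$ with Neumann condition on $\partial S$. Then its continuous version satisfies
\[
|V(t,x)|\le Cr^{-d/2}\sup_{t'}\|V(t',\cdot)\|_{L^2(S\cap\B(x,r))}.
\]
\end{itemize}
Let $\tilde\rho=\rho\,\chi(\rho/\alpha)$, which has a $C$-Lipschitz gradient. It\^o's formula for mollifications of $\tilde\rho$ gives in the limit
\begin{equation}\label{ito}
\Big|\tilde\rho(X_t)-\tilde\rho(X_0)-\int_0^t\langle\nabla\tilde\rho(X_r),dB_r\rangle-(\xi_t-\xi_0)\Big|\le Ct .
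\end{equation}
For $t\le4$, the variable $t^{-1/2}\sup_{r\le t}\|X_r-X_0\|$ has uniformly sub-Gaussian tails, by (P1) and the strong Markov property. By \eqref{ito}, so does $t^{-1/2}(\xi_t-\xi_0)$. A union bound over dyadic intervals shows that, except with negligible probability,
\begin{equation}\label{mod}
\|X_t-X_{t'}\|+|\xi_t-\xi_{t'}|\le\lambda\max(|t-t'|,n^{-3})^{1/2}\quad\text{for all }t,t'\in[-2,2].
\end{equation}

Since $p_1\ge c$, the position after a pause of length $\lambda^2$ is uniform up to a negligible error in total variation, whatever the past. All our estimators are bounded by a power of $n$, times $\|\phi\|_L$ where relevant. We may therefore assume that the isolated readings and the bursts are mutually independent, and that each comes from a stationary RBM.

\subsection{Proofs of Theorems \ref{thint} and \ref{tharea}}

\subsubsection*{Sketch of the proofs}

We ignore logarithms here. The correction $D_{ij}$ has size $a_i$. It vanishes unless the path is within $s_j$ of $\partial S$, which has probability $s_j$, and a detector was silent at all coarser scales, which has conditional probability $s_j/a_i$. Hence $\E Y_{ijl}^2$ is of order $\tau_j^{-1}a_i^2\cdot s_j\cdot s_j/a_i=a_i$. A burst costs $1/a_i$ readings, so the product of variance and cost is bounded uniformly in $(i,j)$. By \eqref{bet} the means telescope.

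\subsubsection{Some useful lemmas}

\begin{lemma}\label{detect}
There is an event $\Omega$, whose complement has negligible probability, on which \eqref{mod} holds together with the following statements, for every pair $(i,j)$ and every window $w\subset[-1,1]$ of scale $j$.
\begin{itemize}
\item[(a)] If $\xi$ grows by at least $s_j/\lambda$ on $w$, the detector of level $i$ fires on $w$.
\item[(b)] If this detector fires on $w$ and returns $(y,u)$, then some $z\in\partial S$ satisfies $\|y-z\|\le2\lambda s_j$ and $\|u-\eta_z\|\le2a_i$.
\item[(c)] If moreover $w=w_j(t)$ with $t\in[0,1]$, then $\rho(X_t)\le3\lambda s_j$ and
\[
\|y-\pi(X_t)\|+\|u-\eta_{\pi(X_t)}\|\le Ca_i.
\]
\end{itemize}
\end{lemma}

\begin{proof}
There are polynomially many levels and windows, so we fix one of each. Write $a=a_i$, $s=s_j$, $k=k_i$, and
\[
\Delta=s^2/k,\qquad\delta=as\lambda^{-6},\qquad \ell=s\lambda^{-5}.
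\]
Since $s\le a\lambda^{-9}$ and $s^2\ge n^{-1}\lambda^{-3}$, we have
\begin{equation}\label{param}
\ell\delta=\Delta,\qquad \delta^2=a\Delta/\lambda,\qquad \ell^2\ge\lambda\Delta,\qquad\lambda^2s^2\le\delta/\lambda,\qquad\delta\ge1/n .
\end{equation}

\emph{Proof of (a).} Let $\Lambda=\{0\le\rho\le\delta/2\}$. Let $T_1$ be the first hitting time of $\partial S$ after the start of $w$, and $T_{q+1}$ the first one after $T_q+\ell^2$. Let $W_q$ be the number of times $t\in\Delta\mathbb Z\cap[T_q+\ell^2/2,T_q+\ell^2]$ with $X_t\in\Lambda$.

Condition on the path up to $T_q$. By \eqref{flat} and \eqref{param}, $|\Lambda\cap\B(X_{T_q},\ell/2)|_d\ge c\delta\ell^{d-1}$. Thus (P2) gives $\E W_q\ge c(\ell^2/\Delta)(\delta/\ell)=c$. By (P1) and \eqref{layer}, $\prob_x(X_{l\Delta}\in\Lambda)\le C\delta/\sqrt{l\Delta}$ for all $x$ and all $l\le k$. The Markov property then gives
\[
\E W_q^2\le\E W_q\Big(1+C\sum_{l\le\ell^2/\Delta}\frac{\delta}{\sqrt{l\Delta}}\Big)\le C\,\E W_q .
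\]
So $W_q\ge1$ with conditional probability at least $(\E W_q)^2/\E W_q^2\ge c$. Except with negligible probability, at least $\lambda^2$ of the indices $q\le\lambda^3/2$ have $W_q\ge1$.

Within $w$, local time grows only on the intervals $[T_q,T_q+\ell^2]$. By \eqref{mod} it grows by at most $\lambda\ell=s\lambda^{-4}$ on each. If its total growth is at least $s/\lambda$, then at least $\lambda^3$ of these intervals start in $w$, and the first $\lambda^3/2$ lie in $w$. Hence at least $\lambda^2$ readings belong to $\Lambda$.

All readings are within $\lambda s$ of $z=X_{T_1}$. By \eqref{flat} and \eqref{param}, $|\langle y_l-z,\eta_z\rangle+\rho(y_l)|\le\delta/4$. So $\langle y_l-z,\eta_z\rangle$ is at most $\delta/4$ for every reading, and at least $-3\delta/4$ for the readings in $\Lambda$. Thus $\eta_z$ is accepted.

\emph{Proof of (b).} For a fixed unit vector $u$ and a fixed $b\in\R$, put
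\[
E=\{x:\langle x,u\rangle\le b\},\quad \Sigma=\{x\in S:b-2\delta\le\langle x,u\rangle\le b\},\quad\Sigma'=\{x\in\Sigma:x+3\delta u\in S\}.
\]
We show that two events have negligible probability.

The first is that all readings lie in $E$ and at least $\lambda^2/2$ of them lie in $\Sigma'$. We have $\Sigma'+3\delta u\subset S\setminus E$ and $9\delta^2\le\Delta$. By (P3) there is a constant $\gamma>0$ such that
\[
\gamma\,\prob_x(X_\Delta\in\Sigma')\le\prob_x(X_{2\Delta}\notin E)\qquad\text{for all }x\in S .
\]
Given the path up to the $l$th reading (the start of $w$ if $l=0$), the variable
\[
(1+\gamma\one\{y_{l+1}\in\Sigma'\})\,\one\{y_{l+2}\in E\}
\]
therefore has conditional mean at most one. The product of these variables over the even $l\in[0,k-2]$ has mean at most one, and so does the product over the odd $l$. On the first event one of the two products is at least $(1+\gamma)^{\lambda^2/4-1}$. Markov's inequality shows that this has negligible probability.

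For the second event, fix also $b'\in\R$ and a unit vector $u'$ with $\sin\angle(u,u')\ge a$. The event is that at least $\lambda^2/2$ readings lie in
\[
\Gamma=\{x\in\Sigma:|\langle x,u'\rangle-b'|\le5\delta\}.
\]
The projection of $\Gamma$ onto the plane spanned by $u$ and $u'$ has area at most $20\delta^2/a=20\Delta/\lambda$. By (P1),
\[
\sup_x\sum_{l=1}^k\prob_x(X_{l\Delta}\in\Gamma)\le\sum_{l=1}^k\frac{C}{\lambda l}\le C_1
\]
for an integer constant $C_1$. From any starting point, the probability of $2C_1$ further visits within $k$ steps is at most $1/2$. By the strong Markov property the number of visits has an exponential tail, so the second event has negligible probability.

We exclude both events for all $u,u'$ in an $n^{-2}$-net of $\mathcal S^{d-1}$ of polynomial size, and for all $b,b'\in n^{-2}\mathbb Z\cap[-2R,2R]$. Suppose that $u_0$ is accepted. Choose $u$ in the net within $n^{-2}$ of $u_0$, and the smallest $b$ in the grid for which $E$ contains all readings. As $\delta\ge1/n$, at least $\lambda^2$ readings lie in $\Sigma$. More than $\lambda^2/2$ of them must lie in $\Sigma\setminus\Sigma'$.

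Take one such reading $y_l$, and let $z$ be the last point of $S$ on the segment from $y_l$ to $y_l+3\delta u\notin S$. Then $z\in\partial S$, and the inner ball at $z$ forces $\langle u,\eta_z\rangle\ge0$. All readings are within $2\lambda s$ of $z$. Every reading $y$ in $\Sigma\setminus\Sigma'$ has $0\le\rho(y)\le3\delta$, so $|\langle y-z,\eta_z\rangle|\le4\delta$ by \eqref{flat}. These readings lie in $\Gamma$ when $u'$ and $b'$ are the net approximations of $\eta_z$ and $\langle z,\eta_z\rangle$. Since the second event was excluded, $\sin\angle(u,u')<a$. Together with $\langle u,\eta_z\rangle\ge0$, this gives
\[
\|u_0-\eta_z\|\le\sqrt2\,(a+n^{-2})+n^{-2}\le2a .
\]

\emph{Proof of (c).} The window ends less than $\tau_j$ before $t$, so $\|X_t-y\|\le\lambda s$. Hence $\|X_t-z\|\le3\lambda s$ and $\|\pi(X_t)-z\|\le6\lambda s\le a$. The claim follows because $\eta$ is Lipschitz.
\end{proof}

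\begin{lemma}\label{silent}
For every pair $(i,j)$ and every $t\in[0,1]$,
\begin{equation}\label{sil1}
\prob\big(\rho(X_t)\le3\lambda s_j,\ \kappa_i(t)\ge j\big)\le C\lambda^2\tau_j/s_{j_i}.
\end{equation}
Moreover,
\begin{equation}\label{sil2}
\E\int_0^1\one\{\kappa_i(t)>j\}\,d\xi_t\le C\lambda^3s_j/s_{j_i}.
\end{equation}
\end{lemma}

\begin{proof}
Work on the intersection of $\Omega$ with the event in \eqref{sil1}. We claim that
\begin{equation}\label{small}
\xi_t-\xi_{t-r}\le2\lambda s_j+5\sqrt r/\lambda\qquad(0\le r\le\tau_{j_i}).
\end{equation}
For $r\le\tau_{j-1}$ this follows from \eqref{mod}. Otherwise choose $q\ge j_i$ with $\tau_{q+1}<r\le\tau_q$. Consecutive windows among $w_q(t),\dots,w_{j-1}(t)$ intersect, so their union contains $[t-r,t-\tau_{j-1}]$. The detector fires on none of them. By Lemma \ref{detect}(a), they carry local time at most $\sum_{q'\ge q}s_{q'}/\lambda\le5\sqrt r/\lambda$. This proves \eqref{small}.

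The reversed path $X^*_r=X_{t-r}$ is a stationary RBM. Its local time is $\xi_t-\xi_{t-r}$, because local time is a limit of normalized occupation times of boundary layers. Let $B^*$ be its driving Brownian motion. Let $e$ be a measurable field of unit vectors equal to $\nabla\rho$ on $\{0\le\rho\le\alpha/8\}$. Then $\beta_r=\int_0^r\langle e(X^*),dB^*\rangle$ is a standard real Brownian motion independent of $X_t$.

On our event, \eqref{mod} keeps $X^*$ in $\{\rho<\alpha/8\}$ up to time $\tau_{j_i}$. Also $Cr\le\sqrt r/\lambda$ for $r\le\tau_{j_i}$. From $\rho\ge0$, \eqref{ito} and \eqref{small} we obtain
\[
\beta_r+g(r)\ge-6\lambda s_j\quad(0\le r\le\tau_{j_i}),\qquad\text{where }g(r)=6(\sqrt r-s_j)_+/\lambda .
\]
Without $g$, this event has probability at most $p=6\lambda s_j/s_{j_i}$ by the reflection principle. We remove $g$ by a change of measure, a standard device for moving barriers (see, e.g., \cite{ad}). We have $\int_0^1g'^2=9\lambda^{-2}\log(1/\tau_j)\le C/\lambda$. The Cameron--Martin formula and H\"older's inequality with exponent $\lambda$ bound the probability with $g$ by
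\[
p^{1-1/\lambda}\exp\Big(\frac{\lambda-1}2\int_0^1g'^2\Big)\le Cp,
\]
since $p\ge1/n$. Multiplying by $\prob(\rho(X_t)\le3\lambda s_j)\le C\lambda s_j$ and adding $\prob(\Omega^c)$ gives \eqref{sil1}.

For \eqref{sil2}, split $[0,1)$ into the $1/\tau_j$ intervals $[l\tau_j,(l+1)\tau_j)$. The indicator is constant on each. On $\Omega$, the growth of $\xi$ on such an interval is at most $\lambda s_j$, and it is zero unless $\rho(X_{l\tau_j})\le\lambda s_j$. Now apply \eqref{sil1}. The contribution of $\Omega^c$ is negligible because $\E(\xi_1-\xi_0)^2\le C$.
\end{proof}

\begin{lemma}\label{multi}
Let $\mu_\phi=\Phi_\phi(S)/(2|S|_d)$. Then $\E(\hat\mu_\phi-\mu_\phi)^2\le C\|\phi\|_L^2\lambda^{28}/n$.
\end{lemma}

\begin{proof}
By linearity assume $\|\phi\|_L=1$. When $\rho(X_t)\le\alpha/2$, put $Z(t)=\phi(x,\eta_x)\eta_x$ with $x=\pi(X_t)$. By Lemma \ref{detect}(c), on $\Omega$ and for $t\in[0,1]$,
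\begin{equation}\label{acc}
\kappa_i(t)<\infty\quad\Longrightarrow\quad\|Z_i(t)-Z(t)\|\le Ca_i .
\end{equation}
The variable $Y_{ijl}$ involves only windows of length at most $4\tau_{j_i}$. Its law is therefore periodic in $l$, with period $4\tau_{j_i}/\tau_j$. This period is a power of two not exceeding $4^{I+1-i}$ or $1/\tau_j$, so it divides both $M_i$ and $1/\tau_j$.

\emph{Variance.} On $\Omega$ we have $\|D_{ij}(t)\|\le Ca_i$, by \eqref{acc} if $i\ge1$ and trivially if $i=0$. If $D_{ij}(t)\ne0$, then either $\kappa_i(t)=j$, or $i\ge1$ and $\kappa_{i-1}(t)=j$. In both cases $\rho(X_t)\le3\lambda s_j$. By (P1), $\E_x\|X_{\tau_j}-x\|^2\le C\tau_j$. The Markov property and \eqref{sil1} give
\[
\E Y_{ijl}^2\le C\tau_j^{-1}\E\|D_{ij}(l\tau_j)\|^2\le Ca_i^2\lambda^2/s_{j_i}=C\lambda^{11}a_i .
\]
Since the bursts are independent,
\[
\operatorname{Var}\hat\mu_\phi\le C\sum_{i,j}\lambda^{11}a_i/M_i\le C\lambda^{13}4^{-I}\le C\lambda^{28}/n .
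\]

\emph{Bias.} By periodicity, \eqref{bet} and \eqref{revuz},
\[
\E\hat\mu_\phi=\E\int_0^1\Big\langle\sum_{i,j}D_{ij}(t),\eta_{X_t}\Big\rangle d\xi_t,\qquad\mu_\phi=\E\int_0^1\langle Z(t),\eta_{X_t}\rangle\,d\xi_t .
\]
Fix $t$ with $X_t\in\partial S$. Let $\tilde Z_i$ equal $Z_i$ if $\kappa_i<\infty$, and $Z$ otherwise. Telescoping gives
\[
Z-\sum_{i,j}D_{ij}=Z-\tilde Z_I+\sum_{i=0}^I(\tilde Z_i-\tilde Z_{i-1})\one\{\max(\kappa_i,\kappa_{i-1})=\infty\}.
\]
On $\Omega$ this vector has norm at most $Ca_I+C\sum_ia_i\one\{\kappa_i(t)>J\}$, by \eqref{acc}. Off $\Omega$ its norm is at most $C\lambda$. Since $s_J/s_{j_i}=a_I/a_i$, \eqref{sil2} yields
\[
|\E\hat\mu_\phi-\mu_\phi|\le C\lambda^4a_I\le C\lambda^{12}/\sqrt n.\qedhere
\]
\end{proof}

The next lemma is a version of results in \cite{apr,rc}.

\begin{lemma}\label{hull}
Let $\mathbb X,\mathbb X'$ be independent uniform samples of size $m\in[n^{1/3},n]$, and let $h=(\lambda^2/m)^{1/(d+1)}$. Except with negligible probability,
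\begin{equation}\label{sand}
\{\rho\ge h^2\}\subset A\subset S .
\end{equation}
Given any $\mathbb X$ satisfying \eqref{sand}, we have $\E(\hat V-|S|_d)^2\le Ch^2/m$.
\end{lemma}

\begin{proof}
The second inclusion follows from $C_\alpha(S)=S$. Suppose that $\rho(x)\ge h^2$ and $x\notin A$. Then $x$ lies in a ball $\mathring\B(o,\alpha)$ that misses $\mathbb X$, and $d(o,S)\le\alpha-h^2$. So there is a ball $\B(o',\alpha)\subset S$ with $\|o-o'\|\le2\alpha-h^2$. Choose $o''$ within $h^2/4$ of $o$ in a fixed net of polynomial size. The ball $\mathring\B(o'',\alpha-h^2/4)$ misses $\mathbb X$ and overlaps $\B(o',\alpha)$ to a depth of at least $h^2/2$. It thus meets $S$ in volume at least $ch^{d+1}$. A fixed ball with this property misses $\mathbb X$ with probability at most $e^{-cmh^{d+1}}=e^{-c\lambda^2}$. A union bound gives \eqref{sand}.

Under \eqref{sand}, $p=|S\setminus A|_d/|S|_d$ is at most $Ch^2$, so $\E(\hat p-p)^2\le Ch^2/m$. Since $|A|_d\ge c$, the right side of \eqref{vol} is a $C$-Lipschitz function of $\hat p$. Its value at $p$ is $|S|_d$.
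\end{proof}

\subsubsection{Proof of Theorem \ref{thint}}

We have
\begin{equation}\label{split}
\hat\Phi_\phi-\Phi_\phi(S)=2\hat V(\hat\mu_\phi-\mu_\phi)+2(\hat V-|S|_d)\mu_\phi,
\end{equation}
with $\hat V\le C$ and $|\mu_\phi|\le C\|\phi\|_L$. Apply Lemmas \ref{multi} and \ref{hull}. \qed

\subsubsection{Proof of Theorem \ref{tharea}}

Condition on a sample $\mathbb X$ satisfying \eqref{sand}. By the rolling conditions, the signed distance of $\{\rho\ge h^2\}$ is $\rho-h^2$. Signed distance is monotone in the set, so $\rho-h^2\le\rho_A\le\rho$.

Write $\hat\rho=\rho*K_h+(\rho_A-\rho)*K_h$. The first derivatives of the second term are $O(h)$, and its second derivatives are $O(1)$. Also $|\hat\rho-\rho|\le2h$. Hence on $\{|\hat\rho|\le\alpha/4\}$ we have $\nabla\hat\rho=\nabla\rho+O(h)$, and the Hessian of $\hat\rho$ is bounded. It follows that $v$ is smooth and $C$-Lipschitz, and that
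\[
\|v(x)\|=1,\qquad\|v(x)-\eta_x\|\le Ch\le\lambda n^{-1/(d+1)}\qquad(x\in\partial S).
\]
The last inequality uses $2/(d+1)<1$. The truncation in $\hat\phi$ is therefore inactive at the points $(x,\eta_x)$, and \eqref{tilt} becomes
\[
|\partial S|_{d-1}=\int_A\dv v+\int_{S\setminus A}\dv v+\Phi_{\hat\phi}(S).
\]

We compare this with \eqref{est}. The average $m^{-1}\sum_{x\in\mathbb X'\setminus A}\dv v(x)$ has mean $|S|_d^{-1}\int_{S\setminus A}\dv v$ and variance at most $Ch^2/m$. With Lemma \ref{hull}, the second term is thus estimated with root mean square error at most $Ch/\sqrt n$. For the third term, $\hat\phi$ depends only on $\mathbb X$, and $\|\hat\phi\|_L\le C\lambda n^{-1/(d+1)}$. By \eqref{split} and Lemmas \ref{multi} and \ref{hull}, its root mean square error is at most $C\lambda^{15}n^{-1/2-1/(d+1)}$. \qed

\subsection{Proof of Theorem \ref{thlow}}

\subsubsection{The family of sets}

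Write $x=(x',x_d)$. Let $S_0$ be the set of points within $2\alpha$ of the disc $\{(x',2\alpha):\|x'\|\le\alpha\}$. It lies in $\B(0,5\alpha)\cap\{x_d\ge0\}$, its boundary has reach $2\alpha$, and it has the flat face $\{\|x'\|\le\alpha,\ x_d=0\}$.

In this subsection $h$ is a small parameter with $h\ge c/n$. Choose $N\asymp h^{1-d}$ disjoint closed cubes $Q_j\subset\{\|x'\|\le\alpha/2\}$, of side $h$ and centres $z_j$. Fix a smooth non-zero function $g$ supported in $[-1/4,1/4]^{d-1}$, with $0\le g\le1/32$. For $\omega\in\R^N$ put
\[
g_j(x')=h^2g\big((x'-z_j)/h\big),\qquad f_\omega=\sum_j\omega_jg_j .
\]
Let $S_\omega$ be obtained from $S_0$ by replacing the flat face with the graph of $f_\omega$, and let $p^\omega_t$ be its transition density.

For $\omega\in[1,2]^N$, the set $S_\omega\subset S_0$ is the image of $S_0$ under $x\mapsto x+f_\omega(x')\chi(x_d/\alpha)e_d$. We take the $C^2$ norm of $g$ small. This map is then $C^2$-close to the identity, and $S_\omega\in\cC$ by the stability of the reach \cite[Theorem 4.19]{fed}.

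Let $Q_j^+=Q_j\times[0,h^2]$ and $\delta(x)=\min\{h,\max(x_d,h^2)\}$. For $\nu\in\R^N$, we denote by $\partial_\nu$ the derivative in $\omega$ in the direction $\nu$.

\begin{lemma}\label{hess}
Let $\omega\in[1,2]^N$, $x,y\in S_\omega$ and $t>0$. Let $\nu\in\{0,1\}^N$ satisfy $\nu_j=0$ whenever $x$ or $y$ lies in $Q_j^+$. Then $F(z)=p_t^{\omega+z\nu}(x,y)$ is $C^2$ near $z=0$, and
\[
-p_t^\omega(x,y)\,\partial_\nu^2\log p^\omega_t(x,y)\le C\lambda^2\Big(\frac{h^4}{\delta(x)^2}+\frac{h^4}{\delta(y)^2}\Big)\big(G_t(x,y)+1\big).
\]
\end{lemma}

\begin{proof}
The plan is to approximate $F$ by a polynomial of degree $O(\lambda)$ on a long interval.

\emph{Step 1: a change of variables.} Let $\delta=\min(\delta(x),\delta(y))\in[h^2,h]$, and let $H=c_1\delta/h^2$ for a small constant $c_1$. Define
\[
\Psi_z(w)=w+zf_\nu(w')\chi(w_d/\delta)e_d .
\]
For $|z|\le6H$ we have $\|D\Psi_z-\mathrm{Id}\|\le C|z|h^2/\delta\le Cc_1$. Since $0\le f_\omega\le\delta/8$, for such real $z$ the map $\Psi_z$ takes $S_\omega$ onto $S_{\omega+z\nu}$, with bi-Lipschitz constant at most $2$.

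Put $r=h^2/2$. The map $\Psi_z$ is the identity on $\B(x,r)$. Indeed, if $x_d\ge h^2$, then $x_d\ge\delta$ and the cut-off vanishes on this ball. If $x_d<h^2$, then $x'$ is at distance at least $h/4$ from the support of $f_\nu$. The same holds for $y$. All the sets $S_{\omega+z\nu}$ therefore have the same intersections $U_x$ and $U_y$ with $\mathring\B(x,r)$ and $\mathring\B(y,r)$. By (P1),
\begin{equation}\label{Fbd}
0<F(z)\le G_t(x,y)\qquad(-H\le z\le H).
\end{equation}

\emph{Step 2: analyticity in $L^2$.} Let $T_z(t)$ be the heat semigroup of $S_{\omega+z\nu}$, transported to $L^2(S_\omega)$ by $\Psi_z$. Its resolvent $V=\mathsf R_z(\zeta)\varphi$ is characterized by
\[
\frac12\int\mathcal A_z\nabla V\cdot\nabla\overline W+\zeta\int\mathcal J_zV\overline W=\int\mathcal J_z\varphi\overline W\qquad\text{for all }W\in W^{1,2}(\mathring S_\omega),
\]
where $\mathcal J_z=\det D\Psi_z$ and $\mathcal A_z=\mathcal J_z(D\Psi_z)^{-1}(D\Psi_z)^{-\top}$. These coefficients are holomorphic in the complex disc $|z|<6H$. If $c_1$ is small, they stay within $1/10$ of $1$ and of $\mathrm{Id}$ there.

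Take $W=V$ and $|\arg\zeta|\le3\pi/4$. The arguments of the two terms on the left differ by at most $3\pi/4+2\arcsin(1/10)<\pi$. So the left side has modulus at least $c(\|\nabla V\|_2^2+|\zeta|\|V\|_2^2)$. By the Lax--Milgram lemma, $\mathsf R_z(\zeta)$ extends holomorphically in $z$, with norm at most $C/|\zeta|$.

Now use the formula $T_z(t)=(2\pi\mathrm i)^{-1}\int e^{t\zeta}\mathsf R_z(\zeta)\,d\zeta$, where the contour consists of the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1/t$, joined by the circular arc through $1/t$. It extends $T_z(t)$ holomorphically to $|z|<6H$, with $\|T_z(t)\|\le C$ for all $t>0$.

Let $\Pi_q$ denote Lagrange interpolation in $z$ at $q+1$ distinct points of $[-H,H]$. Hermite's remainder formula on the circle $|z|=5H$ gives
\begin{equation}\label{op}
\sup_{t>0}\|T_z(t)-\Pi_qT_z(t)\|\le C2^{-q}\qquad(-H\le z\le H).
\end{equation}

\emph{Step 3: a pointwise bound.} Fix $z\in[-H,H]$, and let $k_t$ be the kernel of the operator in \eqref{op}, restricted to $U_x\times U_y$. It is a finite linear combination of heat kernels whose coefficients sum to zero and do not depend on $t$.

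For $\varphi\in L^2(U_y)$, the function $\int k_t(\cdot,w)\varphi(w)\,dw$ is a finite-energy solution of the Neumann heat equation in $(0,\infty)\times U_x$. It tends to zero in $L^2$ as $t\downarrow0$, so its extension by zero to $t\le0$ is a weak solution. By (P4), \eqref{op} and duality,
\[
\sup_{t>0}\|k_t(\tilde x,\cdot)\|_{L^2(U_y)}\le Cr^{-d/2}2^{-q}\qquad\text{for }\tilde x\in U_x\cap\B(x,r/2).
\]
Next let $\varphi$ be a bounded probability density on $U_x\cap\B(x,r/2)$. By symmetry of the heat kernels, $\int\varphi(\tilde x)k_t(\tilde x,\cdot)\,d\tilde x$ is a solution of the same kind in $U_y$. Its $L^2(U_y)$ norm satisfies the last bound. Applying (P4) at $y$ and letting $\varphi$ concentrate at $x$, we get
\begin{equation}\label{pt}
\sup_{[-H,H]}|F-\Pi_qF|\le Cr^{-d}2^{-q}\qquad\text{for every }q .
\end{equation}

\emph{Step 4: derivatives.} By Bernstein's inequality, a polynomial $P$ of degree at most $q$ satisfies $|P''|\le Cq^2H^{-2}\sup_{[-H,H]}|P|$ on $[-H/2,H/2]$. Since $r\ge cn^{-2}$, we can choose $q_0\le C\lambda$ with $r^{-d}\sum_{q\ge q_0}(q+1)^22^{-q}\le1$. Write
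\[
F=\Pi_{q_0}F+\sum_{q\ge q_0}(\Pi_{q+1}F-\Pi_qF).
\]
By \eqref{Fbd} and \eqref{pt}, $F$ is $C^2$ on $[-H/2,H/2]$, and there
\[
|F''|\le M:=C\lambda^2H^{-2}(G_t(x,y)+1).
\]
Also $F(0)\le MH^2$. As in Glaeser's inequality, we now use $F\ge0$ at $z=\pm\frac12\sqrt{F(0)/M}$. Taylor's formula gives $|F'(0)|\le\frac94\sqrt{MF(0)}$. Hence
\[
-F(0)\,(\log F)''(0)=F'(0)^2/F(0)-F''(0)\le7M.\qedhere
\]
\end{proof}

\subsubsection{A van Trees inequality in a data-dependent direction}

The support of the data moves with $\omega$, so the usual van Trees inequality \cite{gl} does not apply. We differentiate only in those coordinates on which the data put no constraint.

Give the $\omega_j$ independent priors with density $q(s)=2\sin^2(\pi s)$ on $[1,2]$. Then $-(\log q)''\ge0$ and $\int-(\log q)''q=4\pi^2$. The joint density of $\omega$ and the data $\mathbf x\in S_0^n$ is
\[
w(\omega,\mathbf x)=\prod_jq(\omega_j)\cdot\frac{\one\{\mathbf x\in S_\omega^n\}}{|S_\omega|_d}\prod_{i=2}^np^\omega_{t_i-t_{i-1}}(x_{i-1},x_i).
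\]
This formula also holds for a sequential schedule, the $t_i$ being then functions of $\mathbf x$. Expectations below are taken under $w$.

Let $\nu_j=\nu_j(\mathbf x)$ be $1$ if no reading lies in $Q_j^+$, and $0$ otherwise. Fix $\mathbf x$ with $\nu\neq0$, and consider a maximal segment of $[1,2]^N$ parallel to $\nu$. The indicator in $w$ is constant on it. By Lemma \ref{hess}, $w$ is $C^2$ on it. Both $w$ and $\partial_\nu w$ vanish at its ends, because $q$ has double zeros at $1$ and $2$.

Let $\psi(\omega)$ be the functional to be estimated and $\hat\psi(\mathbf x)$ an estimator. Integration by parts along these segments gives
\[
\int(\hat\psi-\psi)\,\partial_\nu w\,d\omega=\int(\partial_\nu\psi)\,w\,d\omega,\qquad\int(\partial_\nu\log w)^2w\,d\omega=\int(-\partial_\nu^2\log w)\,w\,d\omega .
\]
Both identities are trivial if $\nu=0$. Integrating over $\mathbf x$ and using the Cauchy--Schwarz inequality,
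\begin{equation}\label{vt}
\E(\hat\psi-\psi)^2\ge\frac{(\E\,\partial_\nu\psi)^2}{\E(-\partial^2_\nu\log w)}.
\end{equation}

The prior contributes at most $4\pi^2N$ to the denominator. The volume contributes $\partial_\nu^2\log|S_\omega|_d\le0$, since $|S_\omega|_d$ is affine in $\omega$. For the transitions we use Lemma \ref{hess}, whose bound does not depend on $\nu$.

For a deterministic schedule, the pair $(x_{i-1},x_i)$ has density $p^\omega_t/|S_\omega|_d$ given $\omega$, where $t=t_i-t_{i-1}$. Moreover $\int_{S_0}(G_t(x,y)+1)\,dy\le C$ for all $x$ and $t$. So each transition contributes at most
\[
C\lambda^2\int_{S_0}\frac{h^4}{\delta(x)^2}\,dx\le C\lambda^2\Big(h^2+\int_{h^2}^h\frac{h^4}{s^2}\,ds+h^2\Big)\le C\lambda^2h^2 .
\]
Take $h=c_2n^{-1/(d+1)}$ with $c_2$ small. Then $\E\nu_j\ge1-Cnh^{d+1}\ge1/2$ and $N\asymp nh^2$. The denominator in \eqref{vt} is at most $C\lambda^2nh^2$.

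For $\psi(\omega)=|\partial S_\omega|_{d-1}$ we have
\[
\frac{\partial\psi}{\partial\omega_j}=\int\frac{\omega_j\|\nabla g_j\|^2}{\sqrt{1+\omega_j^2\|\nabla g_j\|^2}}\ge ch^{d+1}.
\]
Hence $\E\,\partial_\nu\psi\ge ch^2$, and the right side of \eqref{vt} is at least $ch^2/(n\lambda^2)$. This proves part 1.

For part 2, rotate so that $\theta=e_1$ and take $\psi(\omega)=V_\theta(S_\omega)$. Then $\partial\psi/\partial\omega_j=\int|\partial_1g_j|=ch^d$. Hence $\E\,\partial_\nu\psi\ge ch$, and the right side of \eqref{vt} is at least $c/(n\lambda^2)$.

For part 3, choose $h\asymp n^{-1/(d-1)}$ so that $2n\le N\le Cn$. Then $\sum_j\nu_j\ge N/2$ always, so $\E\,\partial_\nu\psi\ge ch^2$ for the surface area. Condition on $\omega$ and $x_1,\dots,x_{i-1}$, and use $\delta(\cdot)\ge h^2$ in Lemma \ref{hess}. The $i$th transition then contributes at most $C\lambda^2$. So the right side of \eqref{vt} is at least $ch^4/(n\lambda^2)$. \qed

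\subsection{Proofs of the two comparisons}

\subsubsection{Proof of Proposition \ref{equal}}

Let $I'\le I$ be the largest $i$ with $a_i^3\ge\lambda^{29}\Delta$. For $i\le I'$, define $J_i$ by $\tau_{J_i}=k_i\Delta$. Then $j_i\le J_i\le J$, and at scales $j\le J_i$ the detector of level $i$ reads only at multiples of $\Delta$. Take the largest $i\le I'$ with $\kappa_i(t)\le J_i$, and let $U(t)$ be the direction returned at level $i$ on $w_{\kappa_i(t)}(t)$. Put $U(t)=0$ if there is no such $i$. With $T=\lfloor n\Delta\rfloor\asymp\sqrt n$, let
\[
\check\mu=\frac1{T-1}\sum_{1\le l\Delta<T}\langle U(l\Delta),X_{l\Delta}-X_{(l+1)\Delta}\rangle .
\]

On $\Omega$, for $t\in[0,1]$ with $X_t\in\partial S$, Lemma \ref{detect}(c) gives
\[
0\le1-\langle U(t),\eta_{X_t}\rangle\le Ca_{I'}^2+C\sum_{i\le I'}a_i^2\,\one\{\kappa_i(t)>J_i\}.
\]
We have $s_{J_i}/s_{j_i}=\lambda^{29/2}\Delta^{1/2}a_i^{-3/2}$. By stationarity, \eqref{revuz}, \eqref{bet} and \eqref{sil2},
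\[
\Big|\E\check\mu-\frac{|\partial S|_{d-1}}{2|S|_d}\Big|\le C(\lambda^{29}\Delta)^{2/3}+C\lambda^{35/2}\Delta^{1/2}\le C\lambda^{18}n^{-1/4}.
\]

For an integer $q$, the part of the sum with $l\Delta\in[q,q+1)$ equals
\[
\int_q^{q+1}\langle U,\eta_X\rangle\,d\xi-\int_q^{q+1}\langle U,dB\rangle .
\]
It has a bounded second moment and depends only on the path on $[q-1,q+1]$. The bound $p_1\ge c$ gives a spectral gap, so the covariances of these parts decay geometrically. Thus $\operatorname{Var}\check\mu\le C/T$.

Finally, compute $\hat V$ from two samples of size $m\asymp\sqrt n/\lambda^2$, made of readings $\lambda^2$ apart. By Lemma \ref{hull}, its root mean square error is at most $C\lambda n^{-1/4}$. The estimator $2\hat V\check\mu$ satisfies the stated bound, by the decomposition used in \eqref{split}. \qed

\subsubsection{Proof of Proposition \ref{iid}}

Use the set $S_0$ and the cubes $Q_j$ above. Let $b=\partial_1(1+\partial_1^2)b_0$, where $b_0\ne0$ is smooth, supported in $[-1/4,1/4]^{d-1}$, and small in $C^5$. For $k\in\{0,1\}$, define a random set by replacing the flat face over each $Q_j$ with the graph of $h^2g_{k,j}((x'-z_j)/h)$. Here
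\[
g_{k,j}(x')=b(x')\cos(kx_1+\gamma_j),
\]
and the $\gamma_j$ are independent and uniform on $[0,2\pi]$. These sets belong to $\cC$. They all have volume $|S_0|_d$, because $\int g_{k,j}=0$.

For each $x'$, the law of $g_{k,j}(x')$ does not depend on $k$. The two mixture densities of the sample therefore agree wherever no box $Q_j\times[-h^2,h^2]$ contains two points. Their total variation distance is thus at most $Cn^2Nh^{2d+2}\le Cn^2h^{d+3}$. This is at most $1/4$ for $h=cn^{-2/(d+3)}$ with $c$ small.

On the other hand, $\E\|\nabla g_{k,j}\|^2=\frac12(\|\nabla b\|^2+k^2b^2)$ and $b\neq0$. So the mean surface areas under the two priors differ by at least $ch^2$. Their standard deviations are at most $Ch^2/\sqrt N=o(h^2)$. An estimator with maximal root mean square error below a small multiple of $h^2$ would give a test between the two mixtures whose error probabilities sum to less than $1/2$. This contradicts the bound on the total variation distance. \qed

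\begin{thebibliography}{99}

\bibitem{acf} C.~Aaron, A.~Cholaquidis and R.~Fraiman. Estimation of surface area. arXiv:2007.08484.

\bibitem{apr} E.~Arias-Castro, B.~Pateiro-L\'opez and A.~Rodr\'iguez-Casal. Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333.

\bibitem{ar} E.~Arias-Castro and A.~Rodr\'iguez-Casal. On estimating the perimeter using the alpha-shape. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53 (2017).

\bibitem{ad} F.~Aurzada and S.~Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49 (2013).

\bibitem{bh} R.~F.~Bass and P.~Hsu. Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains. \emph{Ann. Probab.} 19 (1991).

\bibitem{cfw} Z.-Q.~Chen, P.~J.~Fitzsimmons and R.~J.~Williams. Reflecting Brownian motions: quasimartingales and strong Caccioppoli sets. \emph{Potential Anal.} 2 (1993).

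\bibitem{cfh} A.~Cholaquidis, R.~Fraiman and M.~Hern\'andez. Home range estimation under a restricted sampling scheme. arXiv:2106.02035.

\bibitem{cflp} A.~Cholaquidis, R.~Fraiman, G.~Lugosi and B.~Pateiro-L\'opez. Set estimation from reflected Brownian motion. \emph{J. R. Stat. Soc. B} 78 (2016).

\bibitem{cfr} A.~Cuevas, R.~Fraiman and A.~Rodr\'iguez-Casal. A nonparametric approach to the estimation of lengths and surface areas. \emph{Ann. Statist.} 35 (2007).

\bibitem{fed} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959).

\bibitem{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008).

\bibitem{gl} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995).

\bibitem{gsc} P.~Gyrya and L.~Saloff-Coste. Neumann and Dirichlet heat kernels in inner uniform domains. \emph{Ast\'erisque} 336 (2011).

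\bibitem{hnt} A.-L.~Haji-Ali, F.~Nobile and R.~Tempone. Multi-index Monte Carlo: when sparsity meets sampling. \emph{Numer. Math.} 132 (2016).

\bibitem{jy} R.~Jim\'enez and J.~E.~Yukich. Nonparametric estimation of surface integrals. \emph{Ann. Statist.} 39 (2011).

\bibitem{kk} J.-C.~Kim and A.~Korostelev. Estimation of smooth functionals in image models. \emph{Math. Methods Statist.} 9 (2000).

\bibitem{mitra} P.~P.~Mitra, P.~N.~Sen, L.~M.~Schwartz and P.~Le~Doussal. Diffusion propagator as a probe of the structure of porous media. \emph{Phys. Rev. Lett.} 68 (1992).

\bibitem{rc} A.~Rodr\'iguez-Casal. Set estimation under convexity type assumptions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007).

\bibitem{sai} Y.~Saisho. Stochastic differential equations for multi-dimensional domain with reflecting boundary. \emph{Probab. Theory Related Fields} 74 (1987).

\bibitem{sturm} K.-T.~Sturm. Analysis on local Dirichlet spaces III. The parabolic Harnack inequality. \emph{J. Math. Pures Appl.} 75 (1996).

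\bibitem{vws} A.~Van Werde and J.~Sanders. Recovering semipermeable barriers from reflected Brownian motion. arXiv:2412.14740.

\bibitem{wal} G.~Walther. On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. \emph{Math. Methods Appl. Sci.} 22 (1999).

\end{thebibliography}

\end{document}
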